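# A Short Proof of the Fixed-Point Theorem for Directed Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

We revisit the theorem of Kao and Van Roy (2014) that characterizes the directed PCA covariance estimate as the fixed point of an eigenvalue thresholding map. The original proof analyzes the Karush–Kuhn–Tucker (KKT) conditions of a semidefinite program and treats necessity and sufficiency separately. We give a proof in two steps, each of which is an equivalence. Completing a square replaces the decision objective by a linear term. Erasing off-diagonal entries then leaves a problem in elementary calculus whose optimality conditions are the thresholding rule. The proof uses no matrix multiplier, no matching of eigenvectors, and no additional assumption.

*Subject classifications:* principal component analysis; covariance matrix estimation; convex optimization.

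## 1. Introduction

We consider the convex program behind *directed PCA*, a method that Kao and Van Roy (2014) designed for settings, such as portfolio selection, in which a covariance estimate will be used to make a decision. The program balances the likelihood of the data, a trace penalty that favors few factors, and the in-sample payoff of the resulting decision.

General-purpose solvers handle this program slowly in high dimension. Directed PCA owes its speed to Theorem 1 of that paper, which states that an estimate is optimal exactly when it is reproduced by thresholding the eigenvalues of a corrected sample covariance matrix. The correction depends on the estimate, so this is a fixed-point condition.

The contribution of this paper is a short, elementary proof of that theorem. The idea is to hold the corrected matrix fixed and diagonalize it *before* writing down optimality conditions. The semidefinite constraint then becomes a list of sign constraints on real numbers.

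Three lines of earlier work bear on our argument. The closest is that of Kao and Van Roy themselves. Their 2014 proof is the only previous proof of the theorem that we know of, and we compare it with ours in §4. Kao and Van Roy (2013) had already derived the thresholding rule for the problem without a decision objective. Our Lemma 1 is their result with an arbitrary symmetric matrix in place of the sample covariance matrix, and we prove it from scratch.

The second line concerns partial linearization (Cohen 1980, Mine and Fukushima 1981, Patriksson 1993). It supplies the principle behind our first step: whether a point solves a convex program is unaffected by linearizing a smooth convex part of the objective at that point.

The third line reduces matrix problems to problems about eigenvalues. General results appear in Lewis (1996) and in Benfenati et al. (2018, Theorem 1). The latter assumes coercivity and relies on a trace inequality for ordered eigenvalues. We need neither result. We instead borrow a lighter device from the water-filling solution for Gaussian channels (Telatar 1999; Cover and Thomas 2006, §9.5), where Hadamard's inequality shows that the optimal matrix is diagonal. Both of our tools are therefore classical, and what we add is the observation that together they give the whole theorem.

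The problem is formulated in §2 and the results are stated in §3. In §4 we give an example and compare the two proofs, and §5 concludes. The complete proof is in Appendix A.

## 2. Problem Formulation

Fix samples $\mathcal X=\{x_{(1)},\dots,x_{(N)}\}$ in $\mathbb R^M$, an objective vector $c\in\mathbb R^M$, and weights $\lambda,\gamma\ge0$. Let $\tau=2\lambda/N$, and let
$$S=\frac1N\sum_{n=1}^N x_{(n)}x_{(n)}^{\mathrm T}$$
be the sample covariance matrix, which may be singular.

A positive definite estimate $\Sigma$ leads to the decision $u=\frac12\Sigma^{-1}c$, with in-sample performance
$$\tilde g(\Sigma)=\sum_{n=1}^N\big(c^{\mathrm T}u-(u^{\mathrm T}x_{(n)})^2\big).$$
Let $p(\mathcal X\mid\Sigma)$ be the likelihood of the samples under $\mathcal N(0,\Sigma)$. Directed PCA solves
$$
\begin{aligned}
\max_{G\succeq0,\ v\ge0}\quad&\gamma\tilde g(\Sigma)+\log p(\mathcal X\mid\Sigma)-\lambda\operatorname{tr}(G)\\
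\text{s.t.}\quad&\Sigma^{-1}=vI-G,
\end{aligned}\tag{1}
$$
which is problem (13) of Kao and Van Roy (2014).

Throughout, $P$ stands for $vI-G$. A pair $(G,v)$ is *feasible* if $G\succeq0$ and $P\succ0$, which forces $v>0$. For a symmetric matrix $A$, define
$$L_A(G,v)=\operatorname{tr}(AP)-\log\det P+\tau\operatorname{tr}(G).\tag{2}$$
Multiplying the objective of (1) by $-2/N$ and dropping a constant shows that (1) amounts to minimizing
$$\Phi(G,v)=L_S(G,v)+\gamma\left(\tfrac12c^{\mathrm T}PSPc-c^{\mathrm T}Pc\right)\tag{3}$$
over feasible pairs. We say that $\Sigma$ is *optimal for* $\Phi$, or for $L_A$, if that function attains its minimum over feasible pairs at a pair with $P=\Sigma^{-1}$.

Since $-\log\det$ is differentiable and strictly convex on positive definite matrices, $L_A$ and $\Phi$ are differentiable and convex, and each has at most one optimal $\Sigma$. The matrix that is optimal for $\Phi$, when there is one, is the directed PCA estimate $\Sigma_\gamma$.

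## 3. Fixed-Point Characterization

We first treat the problem without the decision objective, and then restore that objective.

### 3.1. Thresholding the Eigenvalues

The following operator is due to Kao and Van Roy (2013, 2014).

**Definition 1.** Let $A=U\operatorname{diag}(a_1,\dots,a_M)U^{\mathrm T}$ with $U$ orthogonal. Then $\mathcal F_\lambda(A)=U\operatorname{diag}(b_1,\dots,b_M)U^{\mathrm T}$, where, for some scalar $t$,
$$\sum_i b_i=\sum_i a_i\qquad\text{and}\qquad b_i=\max\{a_i-\tau,\ t\},\quad i=1,\dots,M.\tag{4}$$

Such a $t$ exists because $\sum_i\max\{a_i-\tau,t\}$ runs continuously from $\operatorname{tr}(A)-M\tau$ to infinity. Every term is nondecreasing in $t$, so the sum determines the $b_i$. Raising $t$ to $\min_i b_i$ changes no $b_i$. Hence, whenever $\mathcal F_\lambda(A)\succ0$, we may take $t=1/v$ with $v>0$, which matches the notation of the original definition.

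**Lemma 1.** *For any symmetric $A$, a matrix $\Sigma\succ0$ is optimal for $L_A$ if and only if $\Sigma=\mathcal F_\lambda(A)$.*

### 3.2. Restoring the Decision Objective

We can now state the main result, Theorem 1 of Kao and Van Roy (2014).

**Theorem 1.** *A matrix $\Sigma\succ0$ is optimal for $\Phi$, that is, $\Sigma=\Sigma_\gamma$, if and only if*
$$\Sigma=\mathcal F_\lambda(S+\gamma\,C\otimes D),\tag{5}$$
*where $C=cc^{\mathrm T}$, $D=\Sigma^{-1}S-I$, and $C\otimes D=\frac12(CD+D^{\mathrm T}C^{\mathrm T})$.*

The proof explains the form of (5). To first order at $P=\Sigma^{-1}$, adding the decision objective to $L_S$ has the same effect as replacing $S$ by $S+\gamma\,C\otimes D$. Equation (5) is Lemma 1 applied to this corrected matrix.

## 4. Analysis

A small example shows why the results are stated in this generality. Take a single sample $x_{(1)}=[2\ \ 0]^{\mathrm T}$, with $c=[0\ \ 1]^{\mathrm T}$ and $\lambda=1$. Then $S=\operatorname{diag}(4,0)$ and $\tau=2$. For every diagonal $\Sigma\succ0$, the corrected matrix is $\operatorname{diag}(4,-\gamma)$.

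If $0<\gamma<2$, Theorem 1 gives $\Sigma_\gamma=\operatorname{diag}(2,2-\gamma)$. The corrected matrix is thus indefinite even at the optimum, so a version of Lemma 1 limited to sample covariance matrices would not suffice.

If $\gamma\ge2$, the feasible pairs with $G=\operatorname{diag}(v-1,0)$ and $v\ge1$ give $\Phi=2+(2-\gamma)v-\log v$, which is unbounded below. Our proof never assumes that a minimizer exists, so it covers this case too and shows that (5) has no positive definite solution.

Let us now compare the two proofs. For necessity, the original introduces a matrix multiplier and derives four KKT conditions. It uses complementary slackness to show that some eigenvectors of $G$ are eigenvectors of the corrected matrix, rebuilds the rest of the eigenbasis, and identifies the eigenvalues by cases. For sufficiency, it sorts the eigenvalues, locates a cutoff, constructs primal and dual matrices, and verifies the KKT conditions again.

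None of those constructions occurs in Appendix A. We diagonalize one matrix, once, and Hadamard's inequality shows that the optimizer is diagonal in the same basis. The only derivatives we compute are two scalar partial derivatives. Since every step is reversible, there is no separate converse.

## 5. Conclusion

We have derived the fixed-point theorem for directed PCA by completing a square and applying Hadamard's inequality. The argument depends very little on the quadratic form of the decision objective. If the last term of (3) is replaced by any differentiable convex function $h(P)$, the same comparison of gradients gives the condition $\Sigma=\mathcal F_\lambda\big(S+\nabla h(\Sigma^{-1})\big)$. This may be useful in adapting directed PCA to other decision problems.

## Appendix A. Proof

We use two textbook facts.

*First-order test.* A differentiable convex function $f$ is minimized over a convex set at a point $z$ of that set if and only if $\langle\nabla f(z),z'-z\rangle\ge0$ for all $z'$ in the set (Boyd and Vandenberghe 2004, §4.2.3).

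*Hadamard's inequality.* If $P\succ0$ is not diagonal, then $\det P<\prod_iP_{ii}$. Indeed, the matrix with entries $P_{ij}/\sqrt{P_{ii}P_{jj}}$ has positive eigenvalues that average to 1 and are not all equal. Their product, $\det P/\prod_iP_{ii}$, is less than 1 by the arithmetic–geometric mean inequality.

**Lemma 1.** *For any symmetric $A$, a matrix $\Sigma\succ0$ is optimal for $L_A$ if and only if $\Sigma=\mathcal F_\lambda(A)$.*

**Proof.** Both conditions are unaffected by an orthogonal change of basis, so assume $A=\operatorname{diag}(a_1,\dots,a_M)$. Erasing the off-diagonal entries of $G$ preserves feasibility and both traces in (2). By Hadamard's inequality, it strictly increases $\det P$ unless $G$ is already diagonal. The minimizers of $L_A$ are therefore exactly the pairs with $G=\operatorname{diag}(g_1,\dots,g_M)$ that minimize
$$\sum_i\big(a_i(v-g_i)-\log(v-g_i)+\tau g_i\big)\qquad\text{over }0\le g_i<v.$$

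Put $b_i=1/(v-g_i)$, so that $P^{-1}=\operatorname{diag}(b_1,\dots,b_M)$. The partial derivative in $v$ is $\sum_i(a_i-b_i)$, and the one in $g_i$ is $b_i-a_i+\tau$. Only the constraints $g_i\ge0$ can bind, so the first-order test reads
$$\sum_ib_i=\sum_ia_i\qquad\text{and}\qquad\min\{b_i-a_i+\tau,\ g_i\}=0,\quad i=1,\dots,M.$$
Since $g_i=v-1/b_i$ has the same sign as $b_i-1/v$, this is (4) with $t=1/v$. Moreover, every solution of (4) with $t=1/v>0$ arises from a feasible pair, namely the one with $g_i=v-1/b_i$. Thus $\Sigma$ is optimal exactly when $\Sigma=\operatorname{diag}(b_1,\dots,b_M)$ and (4) holds for some $t>0$. As noted after Definition 1, for $\Sigma\succ0$ this means $\Sigma=\mathcal F_\lambda(A)$. □

**Theorem 1.** *A matrix $\Sigma\succ0$ is optimal for $\Phi$ if and only if $\Sigma=\mathcal F_\lambda(S+\gamma\,C\otimes D)$.*

**Proof.** Fix $\Sigma$, and with it the symmetric matrix $A=S+\gamma\,C\otimes D$. For every symmetric $P$,
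$$\operatorname{tr}\big((C\otimes D)P\big)=c^{\mathrm T}DPc=c^{\mathrm T}\Sigma^{-1}SPc-c^{\mathrm T}Pc.$$
Subtracting (2) from (3) and completing the square therefore gives
$$
\begin{aligned}
\Phi(G,v)-L_A(G,v)&=\gamma\left(\tfrac12c^{\mathrm T}PSPc-c^{\mathrm T}\Sigma^{-1}SPc\right)\\
&=\tfrac{\gamma}{2}\,c^{\mathrm T}(P-\Sigma^{-1})S(P-\Sigma^{-1})c+\text{constant}.
\end{aligned}
$$
Hence the convex functions $\Phi$ and $L_A$ have the same gradient at every pair with $P=\Sigma^{-1}$. By the first-order test, $\Sigma$ is optimal for $\Phi$ if and only if it is optimal for $L_A$. By Lemma 1, this holds if and only if $\Sigma=\mathcal F_\lambda(A)$. □

## References

Benfenati A, Chouzenoux E, Pesquet J-C (2018) A proximal approach for a class of matrix optimization problems. Preprint, arXiv:1801.07452.

Boyd S, Vandenberghe L (2004) *Convex Optimization* (Cambridge University Press, Cambridge, UK).

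Cohen G (1980) Auxiliary problem principle and decomposition of optimization problems. *J. Optim. Theory Appl.* 32(3):277–305.

Cover TM, Thomas JA (2006) *Elements of Information Theory*, 2nd ed. (Wiley, Hoboken, NJ).

Kao Y-H, Van Roy B (2013) Learning a factor model via regularized PCA. *Machine Learn.* 91(3):279–303.

Kao Y-H, Van Roy B (2014) Directed principal component analysis. *Oper. Res.* 62(4):957–972.

Lewis AS (1996) Convex analysis on the Hermitian matrices. *SIAM J. Optim.* 6(1):164–177.

Mine H, Fukushima M (1981) A minimization method for the sum of a convex function and a continuously differentiable function. *J. Optim. Theory Appl.* 33(1):9–23.

Patriksson M (1993) Partial linearization methods in nonlinear programming. *J. Optim. Theory Appl.* 78(2):227–246.

Telatar E (1999) Capacity of multi-antenna Gaussian channels. *Eur. Trans. Telecomm.* 10(6):585–595.
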